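\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\AF}{\mathcal{AF}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\norm}[1]{\lVert #1\rVert_\infty}

\title{Why Count Policies?\\ A Short Proof of the Planning Loss Bound for Affordances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent with affordances models only those actions whose outcomes are close to
what it intends. Khetarpal et al.\ (2020) bounded the loss of planning in such a
partial model, using uniform convergence over a class of policies. We give a
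short proof that has no policy class, no covering argument and no auxiliary
absorbing MDP. For each state-action pair, all samples that overestimate the
planner's own value function lie in one half-space, which is determined by an
extreme such sample. Hoeffding's inequality therefore applies to that function
as if it were fixed in advance, and a telescoping sum finishes the proof. We
recover the original bound with its constants, and the size of the policy class
drops out. We also make explicit a condition on the affordance that the original
proof uses, and show that it cannot be omitted.
\end{abstract}

\section{Introduction}

Someone planning a route through a building considers the doors and ignores the
walls. \citet{khetarpal2020} brought this economy to reinforcement learning. In
their theory each action has an \emph{intent}, and an \emph{affordance} lists
state-action pairs at which the intent is nearly realized. The agent estimates
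transitions for those pairs alone and plans in the resulting partial model. Their
main theorem bounds the value lost by doing so.

The obstacle in proving such a bound is that the plan depends on the data, so a
concentration inequality for a fixed function does not obviously apply. The
original proof follows \citet{jiang2015} and controls every policy that the
planner might return. It combines a value loss theorem and five lemmas through a
four-term decomposition of the loss across three MDPs.

In this paper we control a single function, the optimal value of the learned
model, and we compare that model directly with the true one. After fixing
notation (Sec.~\ref{sec:background}) and recalling affordances
(Sec.~\ref{sec:afford}), we bound the loss by the model's error on this function
(Sec.~\ref{sec:value}). We then show that this error obeys Hoeffding's inequality
unchanged, which gives the planning loss bound (Sec.~\ref{sec:planning}). The
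second step is a short form of a decoupling idea of \citet{agarwal2020} and
\citet{zurek2026} (Sec.~\ref{sec:related}). The complete proofs take about a page
(Appendix~\ref{app:proofs}) and assume only the Bellman equations and Hoeffding's
inequality.

\section{Background}\label{sec:background}

Let $M=\langle\cS,\cA,r,P,\gamma\rangle$ be a finite Markov decision process
(MDP) with rewards in $[0,\Rmax]$ and discount $\gamma\in(0,1)$. Policies are
stationary and may be randomized. We write $V^\pi_M$ for the value of $\pi$ in $M$
and $V^*_M$ for the optimal value. All values lie in $[0,\Vmax]$, where
$\Vmax=\Rmax/(1-\gamma)$. Distributions on $\cS$ are row vectors, so $pv$ is the
mean of $v$ under $p$, and $P_{sa}=P(\cdot\mid s,a)$.

A \emph{model} on $B\subseteq\cS\times\cA$ has the states, rewards and discount
of $M$, allows only the pairs in $B$ (at least one per state), and has its own
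transition rows $P'_{sa}$. Its optimal value $W$ is the unique solution of the
Bellman equations
\begin{equation}\label{eq:bellman}
W(s)=\max_{a:\,(s,a)\in B}\bigl\{r(s,a)+\gamma P'_{sa}W\bigr\},\qquad s\in\cS,
\end{equation}
and its optimal policies are those that use only maximizing actions
\citep{puterman1994}.

Fix $v\in[0,\Vmax]^{\cS}$, and let $d(p,q)=\frac12\lVert p-q\rVert_1$ be the total
variation distance. Subtracting the constant $\Vmax/2$ from $v$ shows that
\begin{equation}\label{eq:tv}
|(p-q)v|\le d(p,q)\,\Vmax .
\end{equation}
If $\hat p$ is the empirical distribution of $n$ independent draws from $p$ and
$t>0$, the inequality of \citet{hoeffding1963} says that each of the events
$(\hat p-p)v>t\Vmax$ and $(\hat p-p)v<-t\Vmax$ has probability at most
$e^{-2nt^2}$.

\section{Affordances}\label{sec:afford}

\begin{definition}[Intents and affordances; \citealp{khetarpal2020}]
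A set of intents $\cI$ assigns a desired next-state distribution $I_a(s)$ to each
pair $(s,a)$. An affordance of degree $\epsilon$ is a set
$\AF\subseteq\cS\times\cA$ on which $d(I_a(s),P_{sa})\le\epsilon$.
\end{definition}

As in that work, $\AF$ contains at least one action at each state, and $M_\cI$
denotes the model whose rows are the intents. A policy is \emph{affordable} if it
uses only pairs in $\AF$.

\begin{definition}[Pruning loss]
The pruning loss of $\AF$ is
$\Delta=\min_{\pi\text{ affordable}}\norm{V^*_M-V^\pi_M}$.
\end{definition}

No planner restricted to $\AF$ can lose less than $\Delta$, and the accuracy of
the intents alone does not make $\Delta$ small.

\paragraph{Illustration.}
Take two states and two actions $a,b$, both of which leave the state unchanged.
Action $a$ pays $0$ and action $b$ pays $\Rmax>0$. The intent of $a$ is to stay,
and the intent of $b$ is to switch states with a small probability $\eta>0$. For
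$\epsilon=0$ the affordance is $\cS\times\{a\}$, so $\Delta=\Vmax$.

\section{Value Loss Analysis}\label{sec:value}

To plan well, a model only has to predict its own optimal value. This is a known
kind of Bellman residual bound \citep[see, e.g.,][]{pires2016}.

\begin{theorem}\label{thm:value}
Let a model on $B$ have rows $P'_{sa}$, optimal value $W$ and an optimal policy
$\pi'$. Suppose that $|(P'_{sa}-P_{sa})W|\le\xi$ for all $(s,a)\in B$. Then every
policy $\pi$ that uses only pairs in $B$ satisfies, at every state,
\[
V^\pi_M-V^{\pi'}_M\le\frac{2\gamma\xi}{1-\gamma}.
\]
\end{theorem}

See Appendix~\ref{app:value} for the proof. If the intents are within $\epsilon$
of $P$ at all pairs, then \eqref{eq:tv} lets us apply the theorem to $M_\cI$ with
$B=\cS\times\cA$ and $\xi=\epsilon\Vmax$. An optimal policy $\pi^*_\cI$ of $M_\cI$
then satisfies
\begin{equation}\label{eq:intent}
\norm{V^*_M-V^{\pi^*_\cI}_M}\le\frac{2\gamma\epsilon\Rmax}{(1-\gamma)^2}.
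\end{equation}
This is Theorem~1 of \citet{khetarpal2020}. There $\epsilon$ bounds the $\ell_1$
distance, which is a stronger assumption than ours.

\section{Planning Loss Bound}\label{sec:planning}

Fix an affordance $\AF$ of degree $\epsilon$. For each $(s,a)\in\AF$ the agent
draws $n$ next states from a distribution $Q_{sa}$, and all draws are independent.
The main text of \citet{khetarpal2020} estimates the true dynamics,
$Q_{sa}=P_{sa}$, while their appendix estimates the intents, $Q_{sa}=I_a(s)$. We
cover both by assuming only that $d(Q_{sa},P_{sa})\le\epsilon$ on $\AF$. Let
$\hat M$ be the model on $\AF$ whose rows $\hat P_{sa}$ are the empirical
distributions, and let $\hat V$ be its optimal value.

The original bound involves a class $\Pi_\cI$, made up of an optimal policy of $M$
and the policies that are optimal in some MDP on $\AF$. We use nothing about this
class except that it is nonempty.

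\begin{theorem}\label{thm:planning}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, every optimal policy
$\hat\pi$ of $\hat M$ satisfies
\begin{equation}\label{eq:main}
\norm{V^*_M-V^{\hat\pi}_M}\le\Delta+\frac{2\gamma\Rmax}{(1-\gamma)^2}
\left(\epsilon+\sqrt{\frac1{2n}\log\frac{2|\AF|}{\delta}}\right).
\end{equation}
In particular, if
\begin{equation}\label{eq:cond}
\Delta\le\frac{2\gamma\epsilon\Rmax}{(1-\gamma)^2},
\end{equation}
then on the same event
\begin{equation}\label{eq:original}
\norm{V^*_M-V^{\hat\pi}_M}\le\frac{2\Rmax}{(1-\gamma)^2}
\left(2\gamma\epsilon+\sqrt{\frac1{2n}\log\frac{2|\AF||\Pi_\cI|}{\delta}}\right).
\end{equation}
\end{theorem}

See Appendix~\ref{app:planning} for the proof. Inequality \eqref{eq:original} is
the main result, Theorem~2, of \citet{khetarpal2020}.

\begin{remark}[The original proof uses \eqref{eq:cond}]
Condition \eqref{eq:cond} is not printed in the original statement. However, the
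original proof applies \eqref{eq:intent} to $\pi^*_\cI$, and its Lemma~2 evaluates
the same policy in $\hat M$, which requires it to be affordable. These two facts
imply \eqref{eq:cond}, so Theorem~\ref{thm:planning} covers every case that the
original argument covers. The condition also holds whenever $M$ has an affordable
optimal policy, since then $\Delta=0$.
\end{remark}

\begin{remark}[It cannot be omitted]
In the illustration of Sec.~\ref{sec:afford} the loss is $\Vmax$ for every $n$,
while the right side of \eqref{eq:original} tends to $0$ as $n\to\infty$. Reading
$\epsilon$ in \eqref{eq:original} as the largest $\ell_1$ intent error over all
pairs, which is $2\eta$, does not help. The limit is then
$8\gamma\eta\Vmax/(1-\gamma)$, and this is below $\Vmax$ for small $\eta$.
Inequality \eqref{eq:main} holds for every affordance.
\end{remark}

\section{Related Work}\label{sec:related}

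\citet{jiang2015} bounded the certainty-equivalence planning loss by a union bound
over the policies that can be optimal. \citet{khetarpal2020} adapted this argument
to affordances, and \citet{khetarpal2021} extended the result to options, again
with a policy class in the bound. \citet{kalyanakrishnan2025} gave another
elementary analysis of certainty equivalence, based on trajectory trees and a
version of Hoeffding's inequality for dependent sums.

For ordinary MDPs it is already known that policies need not be counted.
\citet{agarwal2020} observed that the empirical optimal value depends on the
samples at a state through a single scalar. They made that state absorbing and
placed a net on the scalar. The closest work to ours is that of \citet{zurek2026}.
They replace the net by two endpoints, using the monotonicity of a scalar Bellman
residual associated with the absorbing MDPs. Combined with variance estimates,
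this gives a loss of order
$\Rmax\sqrt{\log(|\cS||\cA|/\delta)/((1-\gamma)^3n)}$, which has a better
dependence on the horizon than \eqref{eq:main}.

The reduction to one scalar and the use of monotonicity are due to these authors,
and Lemma~\ref{lem:hoeffding} rests on both. Our simplification is to let an
extreme bad sample supply the test function. No absorbing MDP then has to be
constructed or analyzed, and Hoeffding's constants are kept exactly, which is what
yields \eqref{eq:original} for all values of the parameters.

\section{Discussion and Future Work}

Inequality \eqref{eq:main} preserves the trade-off that motivated the original
theorem. Enlarging the affordance can only lower $\Delta$, and it raises the
estimation term through $|\AF|$ and, for a fixed budget of data, through $n$. When
the data come from $M$ itself, the proof gives \eqref{eq:main} without the term
$\epsilon$.

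Our argument needs the affordance to be chosen before the data are drawn, and the
samples at different pairs to be independent. It would be useful to have an
equally short analysis when the affordance and the model are learned together from
one trajectory.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of the Value Loss Bound}\label{app:value}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Put $g(s,a)=r(s,a)+\gamma P_{sa}W-W(s)$. By \eqref{eq:bellman}, the same
expression with $P'$ in place of $P$ is nonpositive on $B$ and zero on the pairs
used by $\pi'$. Hence $g\le\gamma\xi$ on $B$, and $g\ge-\gamma\xi$ on the pairs
used by $\pi'$. For any policy $\mu$ run in $M$ from $s_0=s$, telescoping gives
\[
V^\mu_M(s)-W(s)=\mathbb{E}\sum_{k\ge0}\gamma^k g(s_k,a_k).
\]
This is at most $\gamma\xi/(1-\gamma)$ for $\mu=\pi$ and at least
$-\gamma\xi/(1-\gamma)$ for $\mu=\pi'$. Subtracting proves the claim.
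\end{proof}

\subsection{Proof of the Planning Loss Bound}\label{app:planning}

\begin{lemma}\label{lem:hoeffding}
For every $(s,a)\in\AF$ and $t>0$,
\[
\Pr\bigl(|(\hat P_{sa}-Q_{sa})\hat V|>t\Vmax\bigr)\le2e^{-2nt^2}.
\]
\end{lemma}

\begin{proof}
Condition on the samples at all other pairs. For each of the finitely many
possible values $q$ of $\hat P_{sa}$, let $V_q$ be the resulting value of
$\hat V$, and put $u(q)=qV_q$. In the Bellman equations for $V_q$ and $V_p$, the
terms for $(s,a)$ differ by $\gamma|u(q)-u(p)|$, and all other terms differ by at
most $\gamma\norm{V_q-V_p}$. So $\norm{V_q-V_p}$ is at most the larger of these
two numbers, and since $\gamma<1$,
\begin{equation}\label{eq:lip}
\norm{V_q-V_p}\le|u(q)-u(p)|.
\end{equation}

Call $q$ \emph{bad} if $u(q)>Q_{sa}V_q+t\Vmax$. If there are bad rows, let $p$ be
one that minimizes $u$ among them. By \eqref{eq:lip}, every bad $q$ satisfies
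\[
qV_p\;\ge\;u(q)-\norm{V_q-V_p}\;\ge\;u(p)\;>\;Q_{sa}V_p+t\Vmax .
\]
The row $p$ was chosen from the list of possible outcomes, so $V_p$ does not
depend on the samples actually drawn at $(s,a)$. By Hoeffding's inequality for
$V_p$, the row $\hat P_{sa}$ is bad with probability at most $e^{-2nt^2}$.

For the lower tail, let $p$ maximize $u$ among the rows $q$ with
$u(q)<Q_{sa}V_q-t\Vmax$, if there are any. Each such row has
$qV_p\le u(q)+\norm{V_q-V_p}\le u(p)<Q_{sa}V_p-t\Vmax$, and the same bound
follows. Add the two bounds and average over the other samples.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planning}]
Let $t=\sqrt{\log(2|\AF|/\delta)/(2n)}$. By Lemma~\ref{lem:hoeffding}, a union
bound over $\AF$, and \eqref{eq:tv}, with probability at least $1-\delta$ we have
\[
|(\hat P_{sa}-P_{sa})\hat V|\le(t+\epsilon)\Vmax
\qquad\text{for all }(s,a)\in\AF.
\]
On this event, apply Theorem~\ref{thm:value} to $\hat M$, taking for $\pi$ an
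affordable policy that attains $\Delta$. At every state,
\[
0\le V^*_M-V^{\hat\pi}_M\le\Delta+V^\pi_M-V^{\hat\pi}_M
\le\Delta+\frac{2\gamma(t+\epsilon)\Vmax}{1-\gamma},
\]
which is \eqref{eq:main}. Substituting \eqref{eq:cond} and using $\gamma t\le t$
and $|\Pi_\cI|\ge1$ gives \eqref{eq:original}.
\end{proof}

\end{document}
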